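# Heuristic Learnability of Juntas and the Arithmetic of the Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can a random junta be and still be easy to learn? A heuristic PAC (heurPAC) learner must handle all but an $\eta$ fraction of the targets in time polynomial in $1/\eta$. Nanashima (2021) gave such a learner for $\Omega(\log n)$-juntas on the uniform distribution. We study every junta size $k(n)$ on every $p$-biased product distribution, and find that the answer depends on the arithmetic of $p$.

First, for every $p$, juntas are heurPAC learnable whenever $k\ge(\log n)^{\Omega(1)}$. Second, if $p$ is algebraic, then this is the exact threshold for statistical query (SQ) learners: they fail throughout the range $\omega(1)\le k\le(\log n)^{o(1)}$. Third, we give a Diophantine condition on $p$ that is necessary and sufficient for juntas of all sizes to be heurPAC learnable by SQs. It holds for $p=1/\pi$ and fails for $p=1/2$, $1/3$ and $1/\sqrt2$. The main ingredient is a theorem on Boolean functions: nonconstant correlation-immune functions exist under bias $p$ if and only if $p$ is algebraic, and then those of order $m$ form a $2^{-k^{\Theta(m)}}$ fraction of all $k$-input functions for large $k$.

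**Keywords:** heuristic PAC learning, juntas, correlation immunity, statistical queries, combinatorial designs.

## 1. Introduction

For which $k$ is a random $k$-junta easy to learn? At first sight the answer is "for all $k$." The relevant coordinates of a typical junta are correlated with its value, so a learner can simply read them off (Blum and Langley, 1997; Mossel et al., 2004).

The heurPAC model of Nanashima (2021) asks for more. The user names a fraction $\eta$ of targets on which the learner may fail, and the cost may grow only polynomially in $1/\eta$. Learnability then depends on how rare the hard targets are. Nanashima called the hard base functions *elusive*, bounded their number by a sphere-packing argument, and deduced that $\Omega(\log n)$-juntas are heurPAC learnable on the uniform distribution. He noted that the result does not extend to $k=o(\log n)$, because heuristic learnability need not pass to subclasses.

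We show that this failure is real for SQ learners, and we locate it. We then ask whether it is caused by the symmetry of the uniform distribution. Parities are the standard hard examples there, and they become easy once the bits are biased. Does biasing the bits make juntas of every size heuristically learnable?

### 1.1. This Work: Juntas of All Sizes on a Biased Cube

Fix $p\in(0,1)$, and let $\mu_p$ be the distribution whose bits are independently $1$ with probability $p$. A random $k$-junta is
$$f(x)=g(x_{\iota(1)},\dots,x_{\iota(k)}),$$
where the base function $g:\{0,1\}^k\to\{0,1\}$ and the injection $\iota:[k]\to[n]$ are uniform and independent. Its representation has length $2^k+O(k\log n)$.

**Definition 1 (HeurPAC learning of juntas)** *We say that $k(n)$-juntas are heurPAC learnable on $\mu_p$ if some algorithm does the following. It is given $n$, $k=k(n)$, parameters $\epsilon,\delta,\eta\in(0,1]$, and examples $(x,f(x))$ with $x\sim\mu_p$. It runs in time $\mathsf{poly}(n,2^k,\epsilon^{-1},\delta^{-1},\eta^{-1})$. For all but an $\eta$ fraction of pairs $(g,\iota)$, it outputs a hypothesis $\epsilon$-close to $f$ with probability at least $1-\delta$.*

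*An SQ learner with budget $M$ (Kearns, 1998) receives no examples. It submits at most $M$ functions $\psi:\{0,1\}^n\times\{0,1\}\to[-1,1]$, and receives $\mathrm E[\psi(x,f(x))]$ with an adversarial error of at most $1/M$. We say that $k(n)$-juntas are SQ-heurPAC learnable on $\mu_p$ if the guarantee above is met with budget $\mathsf{poly}(n,2^k,\epsilon^{-1},\delta^{-1},\eta^{-1})$.*

Our learners satisfy both definitions and identify $f$ exactly. Our lower bounds allow the SQ learner unlimited computation and exact knowledge of $p$.

### 1.2. Comparison with Related Work

To our knowledge, $k=\Omega(\log n)$ is the best previous heurPAC bound for unbounded juntas on the uniform distribution. Later work on average-case learning has pursued cryptographic characterizations (Hirahara and Nanashima, 2023) and other distributions on targets (Karchmer, 2024).

It is well known that a generic bias helps. Mossel et al. (2004) and Arpe and Mossel (2008) observed that, for each $k$, only finitely many biases make the first-order Fourier coefficients of a nonconstant $k$-junta vanish. We use the higher-order Russo formula from the latter paper. Smoothed analysis gives polynomial-time learners after a random perturbation of the distribution (Kalai and Teng, 2008; Brutzkus et al., 2020; Chandrasekaran and Klivans, 2025). Such arguments cover most distributions, but they do not decide the question for any particular one.

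An $m$-elusive function is one whose leap complexity (Abbe et al., 2023) exceeds $m$. SQ lower bounds for a fixed function of this kind are known (Joshi et al., 2024), and our Lemma 17 is a variant of the standard second-moment argument (Blum et al., 1994). For a heuristic lower bound one must also show that the hard functions are *numerous*. At $p=1/2$ this follows from the enumeration of correlation-immune functions by Denisov (1992) and Canfield et al. (2010). For general algebraic $p$, we know of no earlier proof that such functions exist. Our construction uses the enumeration of designs by Kuperberg, Lovett and Peled (2017).

## 2. Our Results

Call $k(n)$ *intermediate* if, along some infinite sequence of $n$, we have $k(n)\to\infty$ and $k(n)=(\log n)^{o(1)}$. Thus $k(n)$ is not intermediate exactly when there are constants $k_0$ and $\alpha>0$ such that every $n$ satisfies $k(n)\le k_0$ or $k(n)\ge(\log n)^\alpha$.

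**Theorem 2** *Let $p\in(0,1)$. If $k(n)$ is not intermediate, then $k(n)$-juntas are heurPAC learnable and SQ-heurPAC learnable on $\mu_p$.*

For algebraic biases, including the uniform distribution, SQ learners can do nothing more.

**Theorem 3** *Let $p\in(0,1)$ be algebraic. If $k(n)$ is intermediate, then $k(n)$-juntas are not SQ-heurPAC learnable on $\mu_p$, even for $\epsilon=1/4$, $\delta=1/3$ and $\eta=1/n$.*

As $k$ grows, the problem is therefore easy, then hard, then easy again. To say which biases have a hard range, we need a measure of complexity for algebraic numbers. Throughout, $\lambda=p/(1-p)$ denotes the odds.

**Definition 4 (Exceptional bias)** *Let $\beta\in\mathbb C\setminus\{0\}$ be algebraic, with primitive minimal polynomial $a_dX^d+\dots+a_0\in\mathbb Z[X]$. Its size $t(\beta)$ is the least integer $t\ge2$ such that $d,|a_0|,|a_d|\le t$ and every conjugate $\beta'$ of $\beta$ satisfies $1/t\le|\beta'|\le t$.*

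*A bias $p$ is exceptional if, for every $\tau\in\mathbb N$, some nonzero algebraic $\beta$ satisfies*
$$|\lambda-\beta|<2^{-t(\beta)^\tau}.$$

**Theorem 5** *For $p\in(0,1)$, the following are equivalent:*

1. *$k(n)$-juntas are SQ-heurPAC learnable on $\mu_p$ for every function $k(n)\le n$;*
2. *$p$ is not exceptional.*

*When they hold, a single algorithm heurPAC learns juntas of all sizes on $\mu_p$.*

**Corollary 6** *Juntas of all sizes are heurPAC learnable on $\mu_{1/\pi}$, and on $\mu_p$ for almost every $p$. The exceptional biases form a dense $G_\delta$ set that contains all algebraic biases and uncountably many transcendental ones.*

These results rest on counting hard base functions. Let $\sigma=\sqrt{p(1-p)}$, let $\chi_T(z)=\prod_{i\in T}\frac{z_i-p}{\sigma}$, and let $\widehat g(T)=\mathrm E_{\mu_p}[g\chi_T]$.

**Definition 7 (Flat and elusive functions)** *A function $g$ is $(m,\zeta)$-flat if $|\widehat g(T)|\le\zeta$ whenever $1\le|T|\le m$. It is $m$-th order correlation-immune under $\mu_p$ if it is $(m,0)$-flat.*

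*It is $(m,\zeta)$-elusive if there is a set $I$ of inputs such that all $2^{|I|}$ restrictions of $g$ obtained by fixing $I$ are $(m,\zeta)$-flat, and at least one of them is nonconstant.*

For $p=1/2$ and $\zeta=0$, these are the notions of Siegenthaler (1984) and Nanashima (2021).

**Theorem 8** *There is an absolute constant $c_0$ such that, for $p\in(0,1)$, the following are equivalent:*

1. *$p$ is algebraic;*
2. *some nonconstant function is first-order correlation-immune under $\mu_p$;*
3. *for every $m\ge1$ and all sufficiently large $k$, at least a $2^{-k^{c_0m}}$ fraction of the $k$-input functions are nonconstant and $m$-th order correlation-immune under $\mu_p$.*

For fixed $m$ the fraction in item 3 is at most $2^{-\Omega(k^m)}$, by Lemma 12. On the uniform distribution we can count elusive functions asymptotically. The exponent in Nanashima's bound is about $k(m-1)/2$.

**Proposition 9** *Let $p=1/2$ and fix $m\ge1$. As $k\to\infty$, almost every $(m,0)$-elusive function is $m$-th order correlation-immune, and the fraction of $k$-input functions that are $(m,0)$-elusive is $2^{-(1+o(1))k^{m+1}/(2\cdot m!)}$.*

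## 3. Discussion and Future Directions

Theorem 3 separates heurPAC learning from learning with high probability, for a natural class and within the SQ model. For every constant $C$, Lemmas 11 and 12 learn all but a $2^{-k^C}$ fraction of $k$-juntas in time $\mathsf{poly}(n,2^k)$. For algebraic $p$ and intermediate $k$, the targets that remain are still too numerous.

Our lower bounds concern SQ learners only. An unconditional bound for all learners would imply $\mathsf P\ne\mathsf{NP}$. On the other hand, a heurPAC learner for an unbounded $k\le\log\log n$ on the uniform distribution would be a breakthrough. With $\eta=2^{-2^k-1}\ge1/(2n)$, it must learn every base function for at least half of the injections. Permuting the coordinates at random would then give a polynomial-time worst-case learner.

We leave open whether hardness throughout the intermediate range follows from a standard cryptographic assumption. Recent reductions, such as that of Vardi (2026), treat worst-case juntas in the distribution-free model. Here the distribution is fixed, and the hard base functions must form an inverse-polynomial fraction of all truth tables.

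## 4. Overview of Techniques

### 4.1. Learning

We use the iterative search for relevant coordinates of Mossel et al. (2004) and Nanashima (2021). It fails only on elusive base functions. A flat function is determined by its values outside a Hamming ball of radius $m$, so roughly $k^m$ bits of its truth table are forced. This argument, in the style of Odlyzko (1988), proves Theorem 2.

For smaller $k$ we use arithmetic. The derivative of $\mathrm E_{\mu_p}[g]$ in $p$ is governed by an integer polynomial $H_g$. If $g$ is very flat, then $H_g$ has an $m$-fold root $\beta$ very near $\lambda$. If $p$ is not exceptional, then $t(\beta)$ is large. An extreme nonzero coefficient of $H_g$ must then come from a large level of the cube. This forces $g$ to be constant on a large ball, which is rare.

### 4.2. Constructing Many Hard Functions

We require the ones of $g$ on each level of the cube to form an $m$-design. Correlation immunity then becomes a linear condition on the numbers $N_0,\dots,N_k$ of ones on the levels.

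The choice $N_w=\frac12\binom kw$ satisfies this condition at every bias, but it is not integral: it asks for half of the point $0^k$. We move the mass off the extreme levels and round to an integer solution. The point is that the solution space is spanned by integer vectors whose $w$-th entries are at most $k\binom kw^{1/2}$. Rounding therefore moves each $N_w$ by only polynomially many standard deviations, and costs only $\mathsf{poly}(k)$ bits of entropy.

## References

E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In *COLT*, 2023.

J. Arpe and E. Mossel. Multiple random oracles are better than one. arXiv:0804.3817, 2008.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

A. Blum and P. Langley. Selection of relevant features and examples in machine learning. *Artificial Intelligence*, 97:245–271, 1997.

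A. Brutzkus, A. Daniely, and E. Malach. ID3 learns juntas for smoothed product distributions. In *COLT*, 2020.

E. R. Canfield, Z. Gao, C. Greenhill, B. D. McKay, and R. W. Robinson. Asymptotic enumeration of correlation-immune Boolean functions. *Cryptography and Communications*, 2:111–126, 2010.

G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.

O. V. Denisov. An asymptotic formula for the number of correlation-immune of order $k$ Boolean functions. *Discrete Mathematics and Applications*, 2, 1992.

S. Hirahara and M. Nanashima. Learning in Pessiland via inductive inference. In *FOCS*, 2023.

N. Joshi, T. Misiakiewicz, and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. In *NeurIPS*, 2024.

A. T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

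A. Karchmer. Distributional PAC-learning from Nisan's natural proofs. In *ITCS*, 2024.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6):983–1006, 1998.

G. Kuperberg, S. Lovett, and R. Peled. Probabilistic existence of regular combinatorial structures. *Geometric and Functional Analysis*, 27:919–972, 2017.

E. Mossel, R. O'Donnell, and R. Servedio. Learning functions of $k$ relevant variables. *J. Comput. Syst. Sci.*, 69(3):421–434, 2004.

M. Nanashima. A theory of heuristic learnability. In *COLT*, PMLR 134:3483–3525, 2021.

A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A*, 47:124–133, 1988.

T. Siegenthaler. Correlation-immunity of nonlinear combining functions for cryptographic applications. *IEEE Trans. Inform. Theory*, 30(5):776–780, 1984.

G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

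M. Waldschmidt. Transcendence measures for exponentials and logarithms. *J. Austral. Math. Soc. Ser. A*, 25:445–465, 1978.

## Organization of Appendices

Appendix A introduces the polynomial $H_g$. Appendix B proves Theorem 2 and Proposition 9. Appendix C proves the positive half of Theorem 5, and Corollary 6. Appendix D constructs the hard functions and proves Theorem 8. Appendix E proves Theorem 3 and the negative half of Theorem 5.

## Appendix A. Preliminaries

Logarithms are to base 2. We write $\binom k{\le m}=\sum_{i\le m}\binom ki$. *Level $w$* of the cube is the set of points of Hamming weight $w$, and we identify points with subsets. Fix a rational $q$ with $0<q\le\min(p,1-p)$. Unless stated otherwise, implied constants may depend on $p$ and on the order $m$.

Let $g$ have $j\ge1$ inputs, and let $N_w$ be its number of ones on level $w$. Define
$$H_g(X)=\sum_{w=0}^{j-1}h_wX^w,\qquad h_w=(w+1)N_{w+1}-(j-w)N_w,$$
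and let $W_i(g)=\sum_{|T|=i}\widehat g(T)$.

**Lemma 10** *Fix $m\ge1$, and let $g$ have $j$ inputs, where $1\le j\le k$.*

1. *We have $|h_w|\le k\binom jw$. If $h_w=0$ for all $w<r$, then $g$ is constant on the ball of radius $r$ around $0^j$. In particular, $H_g\ne0$ if $g$ is nonconstant.*
2. *Each of $\max_{1\le i\le m}|W_i(g)|$ and $\max_{0\le i<m}|H_g^{(i)}(\lambda)|$ is at most $2^{O(k)}$ times the other.*
3. *If $\beta\in\mathbb C$, $|\beta-\lambda|\le1$ and $i<m$, then $|H_g^{(i)}(\beta)-H_g^{(i)}(\lambda)|\le2^{O(k)}|\beta-\lambda|$.*

**Proof** Put $\theta_w=N_w/\binom jw$. Then $h_w=(j-w)\binom jw(\theta_{w+1}-\theta_w)$. Since $\theta_0\in\{0,1\}$, item 1 follows.

Let $F(x)=\mathrm E_{\mu_x}[g]=\sum_wN_wx^w(1-x)^{j-w}$. The density of $\mu_{p+u}$ with respect to $\mu_p$ is $\prod_i(1+u\chi_{\{i\}}/\sigma)$. Hence $F^{(i)}(p)=i!\,\sigma^{-i}W_i(g)$. Direct differentiation gives
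$$F'(x)=(1-x)^{j-1}H_g\Big(\frac x{1-x}\Big),\qquad H_g(y)=(1+y)^{j-1}F'\Big(\frac y{1+y}\Big).$$
Differentiate these identities up to $m-1$ times, at $x=p$ and at $y=\lambda$. This expresses the derivatives of each of $F'$ and $H_g$ as linear combinations of those of the other, with coefficients of absolute value $2^{O(k)}$. Item 2 follows.

Finally, $H_g$ has degree less than $k$ and $\sum_w|h_w|\le k2^k$. So $|H_g^{(i+1)}|\le2^{O(k)}$ on the segment from $\lambda$ to $\beta$, which gives item 3. ∎

## Appendix B. Learning Outside the Intermediate Range

The following algorithm compares conditional means, so it needs only $q$ and not $p$ itself.

**Algorithm 1** $\mathbf{Learn}(m,\zeta)$, for $1\le m\le k$ and $0<\zeta\le1$.

1. Set $I=\emptyset$.
2. For every $i\notin I$, every $U\subseteq[n]\setminus(I\cup\{i\})$ with $|U|<m$, and every assignment $\rho$ to $I\cup U$, estimate the following to within $\zeta/4$:
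$$\mathrm E[f\mid x_{I\cup U}=\rho,\ x_i=1]-\mathrm E[f\mid x_{I\cup U}=\rho,\ x_i=0].$$
3. If some estimate exceeds $\zeta/2$ in absolute value, add its coordinate $i$ to $I$ and return to step 2. Abort if $|I|>k$.
4. Otherwise, estimate each $\mathrm E[f\mid x_I=\rho]$ to within $1/4$, round it, and output the resulting function of $x_I$.

**Lemma 11** *If $g$ is not $(m,\zeta)$-elusive, then $\mathbf{Learn}(m,\zeta)$ outputs $f$. It can be run with SQ budget $\mathsf{poly}(n^m,2^k,\zeta^{-1})$, or from examples in time $\mathsf{poly}(n^m,2^k,\zeta^{-1},\log\delta^{-1})$ with failure probability $\delta$. The polynomials depend only on $q$.*

**Proof** The difference in step 2 is zero when $i$ is irrelevant. So $I$ contains only relevant coordinates, and there are at most $k+1$ rounds. When step 4 is reached, all true differences are at most $\zeta$ in absolute value.

Take a restriction of $f$ that fixes $I$. Its coefficient on $U\cup\{i\}$ is $\sigma\,\mathrm E[\chi_U\cdot d(x_U)]$, where $d(x_U)$ is the corresponding difference. This is at most $\zeta$ in absolute value. Thus all these restrictions are $(m,\zeta)$-flat. As $g$ is not elusive, they are all constant, and the output is $f$.

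Each round estimates at most $4^kn^m$ conditional means. Each conditioning event has probability at least $q^{2k}$. So two SQs of tolerance $\zeta q^{2k}/32$ give the mean to within $\zeta/8$. Hoeffding's inequality gives the simulation from examples. ∎

**Lemma 12** *Let $\zeta_k=(q/2)^{k+1}$ and $m\ge1$.*

1. *For $1\le j\le k$, at most a $2^{-\binom{j-1}{\le m}}$ fraction of the $j$-input functions are $(m,\zeta_k)$-flat.*
2. *At most a $2^{k-\binom{k-1}{\le m}}$ fraction of the $k$-input functions are $(m,\zeta_k)$-elusive.*
3. *No $k$-input function is $(k,\zeta_k)$-elusive.*

**Proof** Let $Z=\{z\in\{0,1\}^j:z_j=0,\ |z|\le m\}$. For item 1, it suffices to show that two flat functions which agree outside $Z$ are equal.

Suppose their difference $\phi$ is nonzero. We have $|\widehat\phi(T)|\le2\zeta_k$ for $1\le|T|\le m$. Since $\chi_{\{j\}}=-p/\sigma$ on $Z$, we also have $|\widehat\phi(\emptyset)|\le2\zeta_k\sigma/p$. So $|\widehat\phi(T)|\le\zeta_k/q$ for all $|T|\le m$. Let $U$ be an inclusion-maximal point in the support of $\phi$. Expanding $z_i=p+\sigma\chi_{\{i\}}$ gives
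$$q^k\le\mu_p(U)=\Big|\mathrm E\Big[\phi\prod_{i\in U}z_i\Big]\Big|\le2^k\zeta_k/q=q^k/2,$$
a contradiction.

For item 2, fix a set $I$ of size $i<k$. The $2^i$ restrictions of a random $g$ are independent and uniform. By item 1, they are all flat with probability at most
$$2^{-2^i\binom{k-1-i}{\le m}}\le2^{-\binom{k-1}{\le m}}.$$
Now take a union bound over $I$.

For item 3, a nonconstant Boolean function of at most $k$ inputs has variance at least $q^k/2$. A $(k,\zeta_k)$-flat one has variance at most $2^k\zeta_k^2<q^k/2$. ∎

**Proof (Theorem 2)** Suppose that the input satisfies $k\le k_0$ or $k\ge(\log n)^\alpha$. Let $m=\lceil1/\alpha\rceil+2$. Enlarge $k_0$ so that every $k>k_0$ satisfies $k\ge m$ and $\binom{k-1}{\le m}-k\ge k^{1+1/\alpha}$.

If $k\le k_0$ or $\eta\le n^{-k}$, run $\mathbf{Learn}(k,\zeta_k)$. It learns every target by Lemma 12(3). Its cost is polynomial because $n^k\le\max(n^{k_0},1/\eta)$.

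Otherwise, run $\mathbf{Learn}(m,\zeta_k)$, whose cost is $\mathsf{poly}(n,2^k,\log\delta^{-1})$. By Lemma 12(2), it fails on a fraction of targets that is at most $2^{-k^{1+1/\alpha}}\le n^{-k}<\eta$. ∎

For Proposition 9 we use the following count.

**Fact 1 (Denisov, 1992; Canfield et al., 2010)** *For $p=1/2$ and fixed $m\ge1$, the fraction $\gamma_k$ of $k$-input functions that are $m$-th order correlation-immune is $2^{-(1+o(1))k^{m+1}/(2\cdot m!)}$.*

**Proof (Proposition 9)** The witness $I=\emptyset$ accounts for a fraction $\gamma_k-2^{1-2^k}=(1-o(1))\gamma_k$. A fixed witness of size $i\ge1$ accounts for at most $\gamma_{k-i}^{2^i}$. For $i\le\sqrt k$, this is at most $\gamma_k^{2-o(1)}$ by Fact 1. For $\sqrt k<i<k$, it is at most $2^{-2^{\sqrt k}}$, since $\gamma_j\le1/2$ by Lemma 12(1). There are fewer than $2^k$ nonempty witnesses, so their total is $o(\gamma_k)$. ∎

## Appendix C. Learning under a Non-Exceptional Bias

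### C.1. Multiple Roots Force Constant Balls

**Lemma 13** *Let $g$ be a nonconstant function of $j\le k$ inputs. Suppose $H_g$ has a root $\beta\ne0$ of multiplicity at least $m$, with $t=t(\beta)>2k$. Then $g$ is constant on a Hamming ball centered at $0^j$ or $1^j$ that has at least $(t/2k)^m/(ek)$ points.*

**Proof** Let $P=a_dX^d+\dots+a_0$ be the primitive minimal polynomial of $\beta$. By Gauss's lemma, $P^m$ divides $H_g$ in $\mathbb Z[X]$. Since $d<k$ and $t$ is minimal, one of $|a_0|$, $|a_d|$, $|\beta'|$, $1/|\beta'|$ exceeds $t-1\ge t/2$, for some conjugate $\beta'$.

Complementing all inputs of $g$ reverses the coefficients of $H_g$ and changes their signs. So we may assume that $|a_0|>t/2$ or $|\beta'|<2/t$.

Let $h_r$ be the lowest nonzero coefficient of $H_g$, and put $\widetilde H=H_g/X^r$. By Lemma 10(1), $g$ is constant on a ball with at least $\binom jr$ points.

If $|a_0|>t/2$, then $a_0^m$ divides $h_r$. Hence $k\binom jr\ge|h_r|\ge(t/2)^m$.

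If $|\beta'|<2/t$, then $\widetilde H$ has a zero of multiplicity at least $m$ inside the circle $|X|=1/k$. Since $|\widetilde H(0)|\ge1$, Jensen's formula gives
$$\Big(\frac t{2k}\Big)^m\le\max_{|X|=1/k}|\widetilde H(X)|\le k\sum_{i\ge0}\binom j{r+i}k^{-i}\le k\binom jr\Big(1+\frac1k\Big)^{j-r}\le ek\binom jr.$$
Here we used $\binom j{r+i}\le\binom jr\binom{j-r}i$. ∎

**Lemma 14** *Suppose $\tau\ge1$ is an integer and $|\lambda-\beta|\ge2^{-t(\beta)^\tau}$ for all nonzero algebraic $\beta$. Let $m=4\tau$. There is $\ell_0$ such that, for $\ell\ge\ell_0$ and $k\le\ell^{1/(5\tau)}$, at most a $2^{-\ell}$ fraction of the $k$-input functions are $(m,2^{-\ell})$-elusive.*

**Proof** Throughout, $\ell$ is large in terms of $p$ and $\tau$. An elusive function has a nonconstant $(m,2^{-\ell})$-flat restriction. Let $H\ne0$ be the polynomial of that restriction. By Lemma 10(2),
$$|H^{(i)}(\lambda)|\le2^{O(k)-\ell}\le2^{-\ell/2}\qquad(0\le i<m).$$
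The polynomial $H$ has integer coefficients and degree less than $k$. So it is nonconstant, and it has a root $\beta$ with $|\lambda-\beta|\le2^{-\ell/(2k)}$. In particular $\beta\ne0$. By Lemma 10(3),
$$|H^{(i)}(\beta)|\le2^{O(k)-\ell/(2k)}\qquad(0\le i<m).\tag{1}$$

We show that these values vanish, using Liouville's argument. Let $P$ be the primitive minimal polynomial of $\beta$, of degree $d<k$. Let $\mathcal M(P)=|a_d|\prod_{\beta'}\max(1,|\beta'|)$ be its Mahler measure. Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients. Since $P$ divides $H$ in $\mathbb Z[X]$, we have $\mathcal M(P)\le\mathcal M(H)\le\|H\|_1\le k2^k$.

If $H^{(i)}(\beta)\ne0$, then the resultant of $P$ and $H^{(i)}$ is a nonzero integer. Hence
$$1\le|H^{(i)}(\beta)|\cdot\|H^{(i)}\|_1^{d-1}\,\mathcal M(P)^k\le|H^{(i)}(\beta)|\cdot2^{O(k^2)}.$$
This contradicts (1), because $k\le\ell^{1/5}$. Therefore $\beta$ has multiplicity at least $m$.

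By hypothesis, $t(\beta)^\tau\ge\ell/(2k)\ge\ell^{7/10}$, and so $t(\beta)/k\ge\ell^{1/(2\tau)}>2$. By Lemma 13, the original function is constant on a ball within some subcube, and this ball has at least $\ell^2/(2^mek)\ge3\ell$ points.

There are at most $3^k\cdot2\cdot k$ choices of the subcube, the center and the radius. So a random function has such a ball with probability at most $2k3^k\cdot2^{1-3\ell}\le2^{-\ell}$. ∎

**Proof (Theorem 5, 2⟹1)** Since $p$ is not exceptional, the hypothesis of Lemma 14 holds for some $\tau$. Let $\ell=\max(\ell_0,\lceil\log(n/\eta)\rceil)$.

If $k\le4\tau$ or $k>\ell^{1/(5\tau)}$, use the learner from the proof of Theorem 2 with $\alpha=1/(5\tau)$. Otherwise, run $\mathbf{Learn}(4\tau,2^{-\ell})$. Its cost is polynomial because $2^\ell=O(n/\eta)$. By Lemma 14, it fails on at most a $2^{-\ell}\le\eta$ fraction of the targets. This algorithm takes $k$ as input and depends on $p$ only through finitely many rational constants. ∎

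### C.2. Proof of Corollary 6

We use Fel'dman's theorem that $\pi$ has finite transcendence type.

**Fact 2 (see Waldschmidt, 1978)** *There is a constant $c$ such that the following holds for every $u\ge2$. If $R\in\mathbb Z[X]$ is nonzero, has degree at most $u$, and has coefficients at most $2^u$ in absolute value, then $|R(\pi)|\ge2^{-u^c}$.*

If $\beta$ has size $t$, then its minimal polynomial $P$ satisfies $\|P\|_1\le t(1+t)^t$.

For $p=1/\pi$ we have $\lambda=1/(\pi-1)<1$. The polynomial $R(X)=(X-1)^dP(1/(X-1))$ satisfies Fact 2 with $u=t^3$. Hence
$$t(1+t)^t|\lambda-\beta|\ge|P(\lambda)|=\lambda^d|R(\pi)|\ge\lambda^t2^{-t^{3c}}.$$
Since $t\ge2$, this gives $|\lambda-\beta|\ge2^{-t^\tau}$ for a constant $\tau$. So $1/\pi$ is not exceptional.

There are $2^{O(t^3)}$ numbers of size $t$. The odds $\lambda$ that satisfy the inequality of Definition 4 for a given $\tau$ therefore form an open set of measure at most $\sum_{t\ge2}2^{O(t^3)-t^\tau}$. This tends to $0$ as $\tau\to\infty$. Each of these open sets contains all positive algebraic numbers. Their intersection is thus a dense $G_\delta$ set of measure zero, and it is uncountable by Baire's theorem. These properties transfer from $\lambda$ to $p$. ∎

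## Appendix D. Correlation-Immune Functions under an Algebraic Bias

In this appendix, $b_w=\binom kw$. We write $G[w]$ for the coefficient of $X^w$ in $G$. For polynomials of degree at most $k$, define
$$\mathcal LG=(1+X)G'-kG,\qquad\|G\|=\max_w\frac{|G[w]|}{\sqrt{b_w}}.$$
If a $k$-input function $g$ has $G[w]$ ones on level $w$ for every $w$, then $H_g=\mathcal LG$. Note also that $\mathcal L(1+X)^k=0$.

### D.1. Choosing the Number of Ones on Each Level

**Lemma 15** *Fix integers $m\ge1$ and $r\ge2m+5$. There is $C=C(m,r)$ such that the following holds. Let $\beta\ne0$ be algebraic with minimal polynomial $P$, and let $k\ge t(\beta)^C$. Then there is $G=\sum_{w=0}^kN_wX^w\in\mathbb Z[X]$ such that:*

1. *$P^m$ divides $\mathcal LG$;*
2. *every $N_w$ is a multiple of $\Delta=k(k-1)\cdots(k-m+1)$;*
3. *$b_w/3\le N_w\le2b_w/3$ for $r\le w\le k-r$, and $N_w=0$ for all other $w$;*
4. *$|N_w-b_w/2|\le k^r\sqrt{b_w}$ for all $w$.*

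**Proof** Let $t=t(\beta)$, $Q=P^{m+1}$, $D=\deg Q\le(m+1)t$ and $B=Dt$. Since $t\ge2$, taking $C$ large makes $k$ exceed any prescribed constant and any prescribed polynomial in $t$. So we may assume that $t^{m+1}\le k$, $B\le k$ and $r+D\le k^{1/4}$. As $b_{w+1}/b_w=(k-w)/(w+1)$, we may also assume that
$$b_{w+1}\ge100r^2B^2\,b_w\qquad(0\le w<r+D).\tag{2}$$

Let $V$ be the real vector space of polynomials $u$ that are supported on the degrees $r,\dots,k-r$ and satisfy $P^m\mid\mathcal Lu$. Every multiple of $Q$ satisfies this divisibility condition, because $P^m$ divides both $Q$ and $Q'$.

*Step 1: a real solution.* Let $\widetilde Q=Q/Q(0)$. It is a product of $D$ factors $1-X/\beta'$ with $|1/\beta'|\le t$. Hence the coefficient of $X^i$ is at most $B^i$ in absolute value, both in $\widetilde Q$ and in the power series $1/\widetilde Q$.

Let $R_0$ be the series $(1+X)^k/(2\widetilde Q)$ truncated to degrees below $r$, and put $E_0=\widetilde QR_0$. Then $E_0$ is a multiple of $Q$ of degree below $r+D$, and $E_0[w]=b_w/2$ for $w<r$. For $r\le w<r+D$,
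$$|E_0[w]|\le\sum_{i<r}B^{w-i}\sum_{j\le i}b_jB^{i-j}\le r\sum_{j<r}b_jB^{w-j}.$$
By (2), each term $b_jB^{w-j}$ is at most $b_w/(100r^2)$. It is also at most $\sqrt{b_jb_w}\le k^{r/2}\sqrt{b_w}$. Therefore
$$|E_0[w]|\le\min\big(b_w/100,\ r^2k^{r/2}\sqrt{b_w}\big)\qquad(r\le w\le k).\tag{3}$$

The roots of the reversed polynomial $X^DQ(1/X)$ obey the same bounds. Apply the construction to it to get $\widetilde E_0$, and put $E_1=X^k\widetilde E_0(1/X)$. Then $E_1$ is a multiple of $Q$ with the mirror-image properties, and its support is disjoint from that of $E_0$. Hence
$$Y=\tfrac12(1+X)^k-E_0-E_1$$
lies in $V$. For $r\le w\le k-r$, the deviation $|Y[w]-b_w/2|$ obeys the bound in (3).

*Step 2: short generators.* We claim that $V$ is spanned by integer polynomials of norm at most $k$.

First consider $X^wQ\in V$ for $r\le w\le k-r-D$. The bounds on the roots and on the two extreme coefficients of $P$ give
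$$|Q[i]|\le t^{m+1}B^{\min(i,D-i)}.$$
In $X^wQ$, this coefficient sits in degree $v=w+i$. Put $j=\min(i,D-i)$. Then $j\le\min(v,k-v)$, so $b_v\ge b_j\ge B^{2j}$ by (2). Thus $\|X^wQ\|\le t^{m+1}\le k$.

Let $\kappa=\lfloor k/2\rfloor$. Both extreme coefficients of $Q$ are nonzero. So, by subtracting multiples of the polynomials $X^wQ$ from any $u\in V$, we can clear first the degrees below $\kappa$ and then the degrees from $\kappa+D$ upward. What remains is $X^\kappa R\in V$ with $\deg R<D$.

Since $P(0)\ne0$, a polynomial of this form lies in $V$ exactly when
$$(1+X)(\kappa R+XR')-kXR=P^mA$$
for some polynomial $A$ with $\deg A\le\deg P$. This is a homogeneous system of $D+1$ linear equations in the coefficients of $R$ and $A$. Its entries are integers of absolute value at most $k^D$, since those of $P^m$ are at most $t^mB^{D-1}$. By Cramer's rule, its solution space is spanned by integer vectors with entries at most
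$$(D+1)!\,k^{D(D+1)}\le k^{(D+1)^2}\le k^{\sqrt k}.$$
For $\kappa\le w<\kappa+D$, we have $\sqrt{b_w}\ge2^{k/6}\ge k^{\sqrt k}$. So the corresponding polynomials $X^\kappa R$ have norm at most $1$. This proves the claim.

*Step 3: rounding.* Choose a basis of $V$ from these generators; it has at most $k+1$ elements. Expand $Y$ in this basis, and round each coordinate to the nearest multiple of $\Delta$. The result $G\in V$ satisfies items 1 and 2, and
$$\|G-Y\|\le(k+1)\cdot\frac\Delta2\cdot k\le k^{m+2}.$$
For $r\le w\le k-r$, we have $b_w\ge(k/r)^r$. Since $r\ge2m+5$, this gives $k^{m+2}\sqrt{b_w}\le b_w/100$ for large $k$. Together with (3), item 3 follows.

For the same $w$, item 4 holds because $r^2k^{r/2}+k^{m+2}\le k^r$. For the other $w$, it holds because $b_w\le k^r$. ∎

### D.2. Filling the Levels

A subset of level $w\ge m$ is an *$m$-design* if every $m$-subset of $[k]$ is contained in the same number of its members. By double counting, it is then an $i$-design for every $i\le m$.

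**Fact 3 (Kuperberg, Lovett and Peled, 2017)** *There is an absolute constant $c$ such that the following holds. Let $1\le m\le w\le k-m$. Let $N$ be an integer such that $N\binom wi/\binom ki$ is an integer for $0\le i\le m$, and such that $N^*=\min(N,b_w-N)\ge(ck/m)^{cm}$. Put $\theta=N/b_w$. Then the number of $m$-designs of size $N$ on level $w$ is*
$$\frac{1+\xi}{(2\pi\theta(1-\theta))^{\frac12\binom km}\,\theta^N(1-\theta)^{b_w-N}}\ \prod_{i=0}^m\left[\frac{\binom{w-i}{m-i}}{\binom{k-m-i}{w-m}}\right]^{\frac12\left(\binom ki-\binom k{i-1}\right)},$$
*where $|\xi|\le(ck/m)^{cm}/\sqrt{N^*}$.*

We need only a crude consequence. Each ratio in the product is at least $2^{-k}$, and the exponents are nonnegative and sum to $\frac12\binom km$. Also $2\pi\theta(1-\theta)\le2$, and the binary entropy of $\theta$ is at least $1-(2\theta-1)^2$. So if $|\xi|\le1/2$ and $k\ge3$, then a uniformly random subset of level $w$ is an $m$-design of size $N$ with probability at least
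$$2^{-(2N-b_w)^2/b_w-k^{m+1}}.\tag{4}$$

**Theorem 16** *There is an absolute constant $c_0$, and for each $m\ge1$ an integer $C\ge c_0m$, such that the following holds. Let $p\in(0,1)$, let $\beta\ne0$ be algebraic with $|\lambda-\beta|\le1$, and let $k\ge t(\beta)^C$. Then at least a $2^{-k^{c_0m}}$ fraction of the $k$-input functions $g$ are nonconstant, are $(m,2^{O(k)}|\lambda-\beta|)$-flat, and satisfy*
$$\big|\mathrm E_{\mu_p}[g]-\tfrac12\big|\le k^C\big(p^2+(1-p)^2\big)^{k/2}.$$
*The implied constant depends only on $p$ and $m$.*

**Proof** Let $r=\lceil2cm\rceil+2m+5$, with $c$ from Fact 3. Take $C$ large, and take $N_0,\dots,N_k$ from Lemma 15. Let $\mathcal G$ consist of the functions that vanish on the levels outside $[r,k-r]$ and whose ones on every other level $w$ form an $m$-design of size $N_w$. These functions are nonconstant.

The divisibility conditions of Fact 3 hold because $\Delta\mid N_w$. We have $N^*\ge b_r/3\ge4(ck/m)^{2cm}$ for large $k$, so $|\xi|\le1/2$. By (4) and Lemma 15(4), a random function has the required form on a level in $[r,k-r]$ with probability at least $2^{-4k^{2r}-k^{m+1}}$. On each remaining level, the probability is $2^{-b_w}\ge2^{-k^r}$. The levels are independent, so $\mathcal G$ has density at least $2^{-k^{2r+2}}$. Here $2r+2\le c_0m$ for an absolute constant $c_0$.

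Let $g\in\mathcal G$. By Lemma 15(1), $\beta$ is a root of $H_g=\mathcal LG$ of multiplicity at least $m$. By items 3 and 2 of Lemma 10,
$$|W_i(g)|\le2^{O(k)}|\lambda-\beta|\qquad(1\le i\le m).$$
The design property implies that, for $|U|\le m$, the moment $\mathrm E_{\mu_p}[g\prod_{j\in U}z_j]$ depends only on $|U|$. Hence all coefficients $\widehat g(T)$ with $|T|=i\le m$ are equal, and each is at most $|W_i(g)|$ in absolute value. This proves flatness.

Finally, Lemma 15(4) and the Cauchy–Schwarz inequality give
$$\big|\mathrm E_{\mu_p}[g]-\tfrac12\big|\le k^r\sum_w\sqrt{b_w}\,p^w(1-p)^{k-w}\le k^r\sqrt{k+1}\,\big(p^2+(1-p)^2\big)^{k/2}.\qquad∎$$

**Proof (Theorem 8)** For 1⟹3, apply Theorem 16 with $\beta=\lambda$. The implication 3⟹2 is immediate. For 2⟹1, Lemma 10 shows that $\lambda$ is a root of the nonzero integer polynomial $H_g$. ∎

## Appendix E. Statistical Query Lower Bounds

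**Lemma 17** *Let $g$ be an $(m,\zeta)$-flat function of $k$ inputs with $|\mathrm E_{\mu_p}[g]-1/2|\le1/8$. Suppose that*
$$M>8,\qquad2^k\zeta\le\frac1{4M},\qquad128M^3(k/n)^{m+1}\le1.$$
*Then every SQ learner with budget $M$ fails to achieve $\epsilon=1/4$ and $\delta=1/3$ on $(g,\iota)$ for at least half of the injections $\iota$.*

**Proof** Let $\theta=\mathrm E_{\mu_p}[g]$. Define the *reference answer* to a query $\psi$ as
$$(1-\theta)\,\mathrm E[\psi(x,0)]+\theta\,\mathrm E[\psi(x,1)].$$
It does not depend on $\iota$. The adversary returns it whenever it is within the tolerance, and otherwise returns the true value.

Put $\phi(x)=\psi(x,1)-\psi(x,0)$, so that $|\phi|\le2$. The true value minus the reference answer is
$$\mathrm E[(f-\theta)\phi]=\sum_{\emptyset\ne T\subseteq[k]}\widehat g(T)\,\widehat\phi(\iota(T)).$$
The terms with $|T|\le m$ contribute at most $2\cdot2^k\zeta\le1/(2M)$. By the Cauchy–Schwarz inequality, the square of the remaining sum is at most
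$$\sum_{U\subseteq\iota([k]),\ |U|>m}\widehat\phi(U)^2.$$
Since $\Pr_\iota[U\subseteq\iota([k])]\le(k/n)^{|U|}$, this has expectation at most $4(k/n)^{m+1}$. By Markov's inequality, the reference answer is off by more than $1/M$ with probability at most $16M^2(k/n)^{m+1}$.

Fix the learner's coins and run it on the reference answers. This determines at most $M$ queries and a hypothesis $h$, none of which depends on $\iota$. Add the query $\psi(x,y)=\mathbf 1[h(x)\ne y]$, whose reference answer is at least $\min(\theta,1-\theta)\ge3/8$.

By a union bound, all these reference answers are within the tolerance with probability at least $3/4$ over $\iota$. In that case the real execution outputs $h$, and its error is at least $3/8-1/M>1/4$. So the learner succeeds with probability at most $1/4$ over $\iota$ and its coins. It can therefore succeed with probability $2/3$ for at most a $3/8$ fraction of the injections. ∎

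**Lemma 18** *Fix $p$ and $m$, and let $C$ be as in Theorem 16. There is an integer $k_1$ such that the following holds. Suppose $\beta\ne0$ is algebraic and*
$$k\ge\max\big(k_1,t(\beta)^C\big),\qquad\log n\ge k^{C+1},\qquad|\lambda-\beta|\le n^{-m}.$$
*Then no SQ learner with budget at most $n^{m/4}$ learns $k$-juntas on $\mu_p$ with $\epsilon=1/4$, $\delta=1/3$ and $\eta=1/n$.*

**Proof** Here $k\le\sqrt{\log n}$, so $2^{O(k)}=n^{o(1)}$. For large $k_1$, each function given by Theorem 16 satisfies the hypotheses of Lemma 17 with $M=n^{m/4}$ and $\zeta=2^{O(k)}n^{-m}$. The learner thus fails on a fraction of targets that is at least $2^{-k^C-1}>1/n$. ∎

For these values of $\epsilon,\delta,\eta$ and for $k\le\log n$, an SQ-heurPAC learner has budget at most $n^{c'}$ for some constant $c'$. To rule it out, it suffices to apply Lemma 18 with some $m\ge4c'$.

**Proof (Theorem 3)** Fix such an $m$ and take $\beta=\lambda$. Since $k(n)$ is intermediate, infinitely many $n$ satisfy $k(n)\ge\max(k_1,t(\lambda)^C)$ and $\log n\ge k(n)^{C+1}$. Lemma 18 applies at these $n$. ∎

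**Proof (Theorem 5, 1⟹2)** Suppose that $p$ is exceptional. We choose pairs $(n_m,k^{(m)})$ for $m=1,2,\dots$ in turn, starting from $n_0=1$.

Take $C$ and $k_1$ from Lemma 18, enlarging $k_1$ so that $k_1>n_{m-1}$. Choose $\tau$ such that
$$t^\tau\ge m\,(k_1t^C)^{C+1}\qquad\text{for all }t\ge2.$$
Since $p$ is exceptional, some nonzero algebraic $\beta$ satisfies $|\lambda-\beta|<2^{-t(\beta)^\tau}$. Set
$$k^{(m)}=k_1\,t(\beta)^C,\qquad\log n_m=\big(k^{(m)}\big)^{C+1}.$$
Then $|\lambda-\beta|\le n_m^{-m}$, so Lemma 18 applies to this pair.

Define $k(n_m)=k^{(m)}$, and $k(n)=1$ for all other $n$. For every $m$, learning at input length $n_m$ requires budget greater than $n_m^{m/4}$. Hence $k(n)$-juntas are not SQ-heurPAC learnable on $\mu_p$. ∎
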